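\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\ds}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Distance correlation adapts to the intrinsic dimension of the data}
\author{Claude}
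\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{HH} proved that, for manifold data, the limiting null law of Azadkia and Chatterjee's coefficient is determined by the manifold dimension. Their simulations suggested that distance correlation adapts to manifolds too. We find the detection boundary of the distance correlation test, measuring dependence in Wasserstein distance and restricting only the supports of the two variables. On compact manifolds of dimensions $m$ and $m'$ the boundary is $n^{-1/(m+m'+2)}$, with constants free of the ambient dimensions. On arbitrary compact connected supports it is determined by packing numbers up to a factor $\sqrt{\log n}$, and this power of the logarithm is optimal. Finally, on all compact supports, distance correlation with $n^{3+\theta}$ observations matches, up to a constant, the best test that knows the supports and has $n$ observations. Here $\theta>0$ is arbitrary, and the exponent $3$ cannot be lowered.
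\end{abstract}

\section{Introduction}

Let $X\in\R^d$ and $Y\in\R^{d'}$ have joint law $P$ and marginal laws $\mu$ and $\nu$, and put $\sigma:=P-\mu\otimes\nu$. The distance covariance $V=V(P)\ge0$ of \citet{SRB} is given by
\[
V^2=\iint |x-x'|\,|y-y'|\ds\sigma(x,y)\ds\sigma(x',y'),
\]
where $|\cdot|$ is the Euclidean norm. It vanishes exactly when $X$ and $Y$ are independent. Given independent copies $(X_i,Y_i)$, $i\le n$, and a permutation $\pi$, let $V_n^\pi$ be the distance covariance of the empirical law of the pairs $(X_i,Y_{\pi(i)})$. The \emph{distance correlation test} of level $\alpha$ rejects independence when
\[
\widehat p:=\frac1{n!}\,\#\big\{\pi: V_n^\pi\ge V_n^{\id}\big\}\le\alpha .
\]
The factor that turns distance covariance into distance correlation does not depend on $\pi$, so it plays no role. We write $\pow_n(P)$ for the rejection probability.

\citet{HH} showed that the null limit of the graph-based coefficient of \citet{AC} sees manifold data only through the manifold dimension. In their simulations distance correlation also kept its power on embedded data, and they pointed to its possible adaptivity as an unexplored question. There is reason for doubt. Unlike a nearest neighbor statistic, distance correlation is not local and has no bandwidth to shrink. In standard high-dimensional models it detects only linear dependence \citep{ZZYS}.

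To pose the question precisely, let $X\in\cS$ and $Y\in\cT$, where $\cS\subset\R^d$ and $\cT\subset\R^{d'}$ are compact sets unknown to the statistician. The test is invariant under rescaling either variable, so we take both sets to have diameter one. We measure dependence by the Wasserstein distance from $P$ to $\mu\otimes\nu$ \citep[cf.][]{MS},
\[
W=W(P):=\sup\Big\{\int f\ds\sigma:\ f\text{ is $1$-Lipschitz on }\R^{d+d'}\Big\}.
\]
Fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$. The \emph{detection boundary} is the strongest dependence that the test can miss:
\[
\rho_n=\rho_n(\cS,\cT):=\sup\big\{W(P):\ P(\cS\times\cT)=1,\ \pow_n(P)\le1-\gamma\big\}.
\]
A set is $\delta$-separated if its points are at mutual distance at least $\delta$. Let $N_{\cS}(\delta)$ be the largest size of a $\delta$-separated subset of $\cS$, and put $N(\delta):=N_{\cS}(\delta)N_{\cT}(\delta)$.

\begin{definition}\label{def:reg}
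Let $K,m\ge1$. A compact connected set $\cS$ of diameter one is \emph{$(K,m)$-regular} if
\begin{enumerate}[itemsep=-.3ex,label=(\roman*)]
\item for $x\in\cS$ and $0<\delta\le R$, every $\delta$-separated subset of $\cS\cap B(x,R)$ has at most $(KR/\delta)^m$ points;
\item $N_{\cS}(\delta)\ge(K\delta)^{-m}$ for $0<\delta\le1$.
\end{enumerate}
\end{definition}

After rescaling, every compact connected $m$-dimensional $C^1$ submanifold is $(K,m)$-regular for some $K$. So is every bi-Lipschitz image of an $m$-dimensional ball, with $K$ depending only on the distortion. Non-integer $m$ is allowed. Our first result answers the question of Han and Huang.

\begin{theorem}[Detection boundary for manifold data]\label{thm:manifold}
Let $\cS$ be $(K,m)$-regular and $\cT$ be $(K,m')$-regular. There are positive constants $c,C,n_0$, depending only on $(K,\alpha,\gamma)$, such that
\[
c\,n^{-1/(m+m'+2)}\le\rho_n\le C\,n^{-1/(m+m'+2)}\qquad\text{for all }n\ge n_0 .
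\]
\end{theorem}

The constants involve none of $d,d',m,m'$, so all four may grow with $n$. For a scalar response the boundary is $n^{-1/(m+3)}$. This is the rate the test would have if it were given the $m$ latent coordinates of $X$.

The second result drops the manifold structure. For $t\ge1$ define
\[
\varepsilon(t):=\inf\big\{\delta>0:\ N(\delta)\le t\delta^2\big\}\in(0,1].
\]

\begin{theorem}[Detection boundary for arbitrary connected supports]\label{thm:general}
There are positive constants $c,C,n_0$, depending only on $(\alpha,\gamma)$, for which the following hold.
\begin{enumerate}[itemsep=-.3ex,label=(\alph*)]
\item If $\cS$ and $\cT$ are connected, $n\ge n_0$ and $\theta\in(0,1)$, then
\[
c\,\varepsilon(n)\le\rho_n\le C\,\theta^{-1/2}\varepsilon(n^{1-\theta}).
\]
In particular, $c\,\varepsilon(n)\le\rho_n\le C\sqrt{\log n}\;\varepsilon(n)$.
\item For infinitely many $n$ there are connected supports with $\rho_n\ge c\sqrt{\log n/\log\log n}\;\varepsilon(n)$.
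\end{enumerate}
\end{theorem}

\begin{remark}
Let connected supports and their ambient dimensions vary freely with $n$. If there is $\theta>0$ such that, for each fixed $\delta$, eventually $N(\delta)\le n^{1-\theta}$, then $\rho_n\to0$. If $N(\delta)\ge n$ for one fixed $\delta$, then $\rho_n$ stays away from zero. So the test stops being uniformly consistent when the number of distinguishable pairs $(x,y)$ reaches $n^{1+o(1)}$.
\end{remark}

The third result compares distance correlation with all other procedures. Let $\rho_n^*(\cS,\cT)$ be the infimum of the detection boundary over all level-$\alpha$ tests of independence based on $n$ observations. These tests may use knowledge of $\cS$ and $\cT$.

\begin{theorem}[Comparison with the best test]\label{thm:best}
For every $\theta\in(0,1)$ there is $C=C(\theta,\alpha,\gamma)$ such that, for all compact $\cS,\cT$ of diameter one and all $n\ge2$,
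\[
\rho_{\lceil n^{3+\theta}\rceil}(\cS,\cT)\le C\,\rho_n^*(\cS,\cT).
\]
The statement fails if $3+\theta$ is replaced by any number smaller than $3$.
\end{theorem}

Thus distance correlation is not minimax optimal in general, but no geometry and no ambient dimension can cost it more than a fixed power of the sample size.

\subsection{Literature review}

Two lines of work meet in these theorems: the power of distance and kernel tests, and the adaptation of statistical methods to intrinsic dimension.

On the first, \citet{SRB} proved consistency against fixed alternatives. \citet{Lyons} and \citet{SSGF} gave the Hilbert space representation used below; see \citet{Edelmann} for recent work on the null distribution. On the second, \citet{DGS} and \citet{HH} treated graph-based correlations, and \citet{HS} treated Gaussian kernel regression with a tuned bandwidth. Three groups of results are closest to ours.
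\begin{enumerate}[itemsep=-.3ex,label=(\arabic*)]
\item \citet{ZZYS} showed that, when both dimensions diverge and the coordinates are weakly dependent, distance covariance reduces to a sum of squared covariances. \citet{GFLS} showed that some nonlinear alternatives remain detectable in moderately high dimension.
\item \citet{CX} gave sufficient conditions for the power of a kernel two-sample test on a smooth manifold. They assume H\"older densities and choose the bandwidth according to the intrinsic dimension.
\item \citet{VG}, \citet{MD}, \citet{HWAH} and \citet{GJPS} compared kernel or energy distances with Wasserstein or total variation distances. For general distributions or smooth densities on $\R^d$, their exponents deteriorate with $d$.
\end{enumerate}
Our results add to these in the following ways.
\begin{enumerate}[itemsep=-.3ex,label=(\arabic*)]
\item Theorem \ref{thm:general} gives upper and lower bounds in every dimension, with no model for the coordinates or the alternative.
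\item Theorem \ref{thm:manifold} gives the exact rate of an untuned test, and needs neither a density nor a smooth support.
\item Theorem \ref{thm:ineq} below removes the ambient dimension from both the exponent and the constant.
\end{enumerate}
For a fixed smooth manifold in a fixed $\R^d$, the exponent in Theorem \ref{thm:manifold} can be anticipated from trace theorems for restricted kernels \citep{FW}. That route uses Sobolev spaces of order $(d+1)/2$, and its constants depend on $d$. We know of no earlier counterpart of Theorems \ref{thm:general} and \ref{thm:best}.

Several ingredients of the proofs are classical. We use Gaussian mixture representations \citep{Schoenberg,Craig}, estimation on nets \citep{LeCam}, mixtures over nets as reference densities \citep{YB}, and truncation of likelihood ratios as in \citet{HV}. We also use multiscale decomposition \citep{Dudley}, the permutation argument of \citet{Hoeffding}, and random-sign alternatives \citep{Paninski}. The main new step is Lemma \ref{lem:cap}.

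\subsection{Proof sketch}

The first lemma reduces the power of the test to the size of $V$. By \citet{Schoenberg}, there are maps $\phi,\psi$ into separable Hilbert spaces with $\|\phi(x)-\phi(x')\|^2=|x-x'|$ and $\|\psi(y)-\psi(y')\|^2=|y-y'|$. Let $\lambda(\mu)$ be the largest eigenvalue of the covariance operator of $\phi(X)$, and define $\lambda(\nu)$ likewise. Then $\lambda(\mu)>0$ unless $\mu$ is a point mass. If $\mu$ gives mass at least $1/4$ to each of two points $x,x'$ at distance one, projection on $\phi(x)-\phi(x')$ shows that $\lambda(\mu)\ge1/16$.

\begin{lemma}\label{lem:power}\emph{(Power of the permutation test).}
\begin{enumerate}[itemsep=-.3ex,label=(\alph*)]
\item There is $C_0=C_0(\alpha,\gamma)$ such that, for $n\ge2$, $\pow_n(P)\le1-\gamma$ implies $V(P)\le C_0n^{-1/2}$.
\item For $v>0$ there are $\eta>0$ and $n_0$, depending only on $(v,\alpha,\gamma)$, such that $\pow_n(P)\le1-\gamma$ whenever $n\ge n_0$, $\lambda(\mu)\wedge\lambda(\nu)\ge v$, $W(P)\le\eta$ and $V(P)\le\eta n^{-1/2}$.
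\end{enumerate}
\end{lemma}

The main task is therefore to bound $W$ in terms of $V$. The usual method smooths $\sigma$ and applies Plancherel's identity, which costs a volume in the ambient space. We instead smooth with Gaussian densities that are capped by an envelope. The cost is then the mass of the envelope, which can be chosen to reflect only the supports. For $s,s'>0$, let $p_x$ and $p'_y$ be the densities of the normal laws with means $x$ and $y$ and covariances $s^2I_d$ and $s'^2I_{d'}$.

\begin{lemma}\label{lem:cap}\emph{(Capped Gaussian smoothing).}
There is a measurable function $H(s,s')\ge0$, depending on $P$, with the following properties.
\begin{enumerate}[itemsep=-.3ex,label=(\alph*)]
\item Let $g$ be bounded and measurable, let $Q,Q'\ge0$ be integrable, and put
\[
F(x,y):=\iint g(z,z')\,(p_x\wedge Q)(z)\,(p'_y\wedge Q')(z')\ds z\ds z' .
\]
Then $\big|\int F\ds\sigma\big|\le H(s,s')\big\{\iint g(z,z')^2Q(z)Q'(z')\ds z\ds z'\big\}^{1/2}$.
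\item For every $h>0$, the average of $H$ over $[h,2h]^2$ is at most $V/h$.
\end{enumerate}
\end{lemma}

To undo the smoothing, we map a noisy point back to a net of the support. Throughout, $Z$ and $Z'$ are independent standard normal vectors.

\begin{lemma}\label{lem:decode}\emph{(Decoding on a net).}
Let $\cC$ be a maximal $\delta$-separated subset of $\cS$, and let $D(z)$ be the point of $\cC$ nearest to $z$, with ties broken in a fixed order. If $u\ge1$, $0<s\le2\delta/u$ and $x\in\cS$, then
\[
\big\{\E|D(x+sZ)-x|^2\big\}^{1/2}\le C\delta\big(1+u^{-1}\sqrt{\log|\cC|}\big)
\]
with $C$ universal. If $\cS$ satisfies Definition \ref{def:reg}(i) and $u^2\ge m$, the left side is at most $C(K)\delta$.
\end{lemma}

Applying the last two lemmas at all dyadic scales gives the inequality behind our upper bounds. Here $\tv{\sigma}\le2$ is the total mass of $|\sigma|$.

\begin{theorem}\label{thm:ineq}
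Let $\cS,\cT$ be compact with diameters at most one, and let $P$ be any law on $\cS\times\cT$.
\begin{enumerate}[itemsep=-.3ex,label=(\alph*)]
\item Let $0<\delta\le1$, $u\ge1$ and $\kappa:=1+u^{-1}\sqrt{\log N(\delta)}$. With a universal constant $C$,
\begin{equation}\label{eq:master}
W\le C\kappa\delta\,\tv{\sigma}+C\kappa u\,V\sum_{j\ge0:\ 2^j\delta\le1}e^{u^2/2+3u\sqrt j}\,N(2^j\delta)^{1/2}.
\end{equation}
\item If $\cS$ and $\cT$ satisfy Definition \ref{def:reg}(i) with $(K,m)$ and $(K,m')$, and $\sigma\ne0$, then
\[
V\ge W\Big(\frac{c\,W}{\tv{\sigma}}\Big)^{(m+m')/2},\qquad c=c(K)\in(0,1].
\]
\end{enumerate}
\end{theorem}

For the lower bounds, let $\cE(\omega):=-\iint|x-x'|\ds\omega(x)\ds\omega(x')\ge0$ be the energy of a signed measure $\omega$ of total mass zero. Call $\omega$ \emph{$r$-split} if the supports of its positive and negative parts are at distance at least $r$.

\begin{lemma}\label{lem:hard}\emph{(Undetected alternatives).}
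For $v>0$ there are $t\in(0,1]$ and $n_0$, depending only on $(v,\alpha,\gamma)$, with the following property. Let $n\ge n_0$ and $\lambda(\mu)\wedge\lambda(\nu)\ge v$. Let $\omega,\omega'$ have total mass zero, with $|\omega|\le\mu$, $|\omega'|\le\nu$ and $n\,\cE(\omega)\cE(\omega')\le1$. Then $P:=\mu\otimes\nu+t\,\omega\otimes\omega'$ has marginals $\mu,\nu$ and satisfies $\pow_n(P)\le1-\gamma$. If $\omega$ and $\omega'$ are $r$-split, then also $W(P)\ge t\,r\,\tv{\omega}\tv{\omega'}/2$.
\end{lemma}

Measures of small energy come from random signs. Suppose that each $\omega_i$ has total mass zero and a support of diameter at most $r$. Averaging over independent signs cancels the cross terms, so some choice of signs gives
\begin{equation}\label{eq:signs}
\cE\Big(\sum_i\pm\,\omega_i\Big)\le\sum_i\cE(\omega_i)\le\frac r2\sum_i\tv{\omega_i}^2 .
\end{equation}

\subsection{Some examples}

The boundary $\rho_n$ is a worst case over the marginals. On manifolds, its order is attained by every pair of marginals of the kind considered by \citet{HH}. Theorem \ref{thm:ineq} also yields the rate for classical smoothness classes.

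\begin{proposition}\label{prop:fixed}
Let $\cS,\cT$ be fixed compact connected $C^\infty$ submanifolds of dimensions $m,m'\ge1$.
\begin{enumerate}[itemsep=-.3ex,label=(\alph*)]
\item Fix $\mu$ and $\nu$ that are absolutely continuous with respect to the volume measures. The supremum of $W(P)$ over all couplings $P$ of $\mu,\nu$ with $\pow_n(P)\le1-\gamma$ has exact order $n^{-1/(m+m'+2)}$.
\item Suppose that the manifolds have no boundary, let $\mu,\nu$ be their normalized volume measures, and let $\beta>0$. Consider couplings $P=(1+g)\,\mu\otimes\nu$ whose H\"older norm $\|g\|_{C^\beta}$, in a fixed finite atlas, is at most one. The supremum of $\tv{\sigma}$ over those with $\pow_n(P)\le1-\gamma$ has exact order $n^{-\beta/(2\beta+m+m'+2)}$.
\end{enumerate}
\end{proposition}

We note three further consequences.
\begin{enumerate}[itemsep=-.3ex,label=(\roman*)]
\item \emph{Growing intrinsic dimension.} For regular supports with bounded $K$, Theorem \ref{thm:manifold} shows that $\rho_n\to0$ if and only if $m+m'=o(\log n)$.
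\item \emph{Data near a manifold.} Let $\tau=n^{-1/(m+m'+2)}$. A subset of the $\tau$-neighborhood of a regular set satisfies Definition \ref{def:reg}(i), with $3K$ in place of $K$, for $\delta\ge4\tau$. The proof of Theorem \ref{thm:ineq}(b) uses that condition only for $\delta\ge cW$. Hence the upper bound in Theorem \ref{thm:manifold} persists for such supports.
\item \emph{Functional data.} Theorem \ref{thm:ineq} extends to compact subsets of Hilbert spaces: map $X$ and $Y$ to finite nets and let the mesh tend to zero. The proofs of Theorems \ref{thm:manifold}--\ref{thm:best} then apply unchanged. If the supports are connected and $\log N(\delta)\asymp\delta^{-a}$, as for Sobolev ellipsoids, taking $\theta=1/2$ gives the exact order $\rho_n\asymp(\log n)^{-1/a}$.
\end{enumerate}

\section{Proofs}

Table \ref{tab:notation} collects the notation. The constants $c,C$ may change from line to line, and depend only on the quantities allowed in the statement being proved.

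\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
$\sigma$ & $P-\mu\otimes\nu$, a signed measure whose two marginals vanish\\
$V$, $W$ & Distance covariance and Wasserstein dependence of $P$\\
$N(\delta)$ & Product of the packing numbers of $\cS$ and $\cT$\\
$M$ & $m+m'$, which is at least $2$\\
$\cE(\omega)$ & Energy of a signed measure of total mass zero\\
$\lambda(\mu)$ & Largest eigenvalue of the covariance operator of $\phi(X)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Proof of Theorem \ref{thm:ineq}}

\begin{proof}[Proof of Theorem \ref{thm:ineq}(a)]
Put $\delta_j=2^j\delta$ and $h_j=\delta_j/u$, and let $J$ be the first index with $\delta_J>1$. For $j\le J$ choose maximal $\delta_j$-separated sets $\cC_j\subset\cS$ and $\cC'_j\subset\cT$, with nearest point maps $D_j,D'_j$. At level $J$ both sets are single points. Fix a $1$-Lipschitz function $f$ and a pair $(a,b)\in[1,2]^2$.

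\emph{Step 1: decomposition.} Define $f_j(z,z')=f(D_j(z),D'_j(z'))$ and
\begin{align*}
F_j(x,y)&=\E f_j(x+ah_jZ,\ y+bh_jZ'),\\
g_j(z,z')&=f_j(z,z')-\E f_{j+1}(z+\sqrt3\,ah_jZ,\ z'+\sqrt3\,bh_jZ'),\qquad j<J.
\end{align*}
The function $F_J$ is constant. By Lemma \ref{lem:decode}, $|f-F_0|\le C\kappa\delta$ on $\cS\times\cT$. Hence
\begin{equation}\label{eq:telescope}
\Big|\int f\ds\sigma\Big|\le C\kappa\delta\tv{\sigma}+\sum_{j<J}\Big|\int(F_j-F_{j+1})\ds\sigma\Big| .
\end{equation}
Now fix $j<J$, and let $p_x,p'_y$ have standard deviations $s=ah_j$ and $s'=bh_j$. Since $h_j^2+3h_j^2=h_{j+1}^2$, for all $(x,y)\in\cS\times\cT$ we have
\begin{equation}\label{eq:gj}
\iint g_j\,p_x\,p'_y=(F_j-F_{j+1})(x,y),\qquad \iint g_j^2\,p_x\,p'_y\le C\kappa^2\delta_j^2 .
\end{equation}
For the second relation, subtract $f(x,y)$ from both terms of $g_j$, and use Jensen's inequality and Lemma \ref{lem:decode} at levels $j$ and $j+1$.

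\emph{Step 2: capping.} Put
\[
\Lambda_j=e^{u^2/2+3u\sqrt j},\qquad Q=\Lambda_j\sum_{c\in\cC_j}p_c,\qquad Q'=\Lambda_j\sum_{c'\in\cC'_j}p'_{c'},
\]
and $\widetilde F_j(x,y)=\iint g_j\,(p_x\wedge Q)(p'_y\wedge Q')$. Given $x\in\cS$, choose $c\in\cC_j$ with $|x-c|\le\delta_j$, and let $w=|x-c|/s\le u$. Under the density $p_x$, the variable $\log(p_x/p_c)$ is normal with mean $w^2/2$ and variance $w^2$. Therefore
\[
\int_{\{p_x>Q\}}p_x\le\int_{\{p_x>\Lambda_jp_c\}}p_x\le e^{-9j/2}.
\]
The same bound holds for $p'_y$ and $Q'$. By \eqref{eq:gj} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:caperr}
\sup_{\cS\times\cT}\big|F_j-F_{j+1}-\widetilde F_j\big|\le C\kappa\delta\,2^je^{-9j/4}.
\end{equation}
The sum of these errors over $j$ is at most $C\kappa\delta$.

\emph{Step 3: the capped terms.} Summing the second relation in \eqref{eq:gj} over $(x,y)\in\cC_j\times\cC'_j$ gives $\iint g_j^2QQ'\le C\Lambda_j^2N(\delta_j)\kappa^2\delta_j^2$. Lemma \ref{lem:cap}(a), \eqref{eq:telescope} and \eqref{eq:caperr} now yield
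\[
\Big|\int f\ds\sigma\Big|\le C\kappa\delta\tv{\sigma}+C\kappa\sum_{j<J}\delta_j\Lambda_jN(\delta_j)^{1/2}H(ah_j,bh_j).
\]
Average over $(a,b)\in[1,2]^2$, and use Lemma \ref{lem:cap}(b) and $\delta_j/h_j=u$. Taking the supremum over $f$ proves \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}(b)]
Take $u=\sqrt M$. By the second part of Lemma \ref{lem:decode}, the proof above gives \eqref{eq:master} with $\kappa=C(K)$. Since $3u\sqrt j\le j/3+27u^2/4$,
\begin{equation}\label{eq:Lambda}
e^{u^2/2+3u\sqrt j}\le e^{8u^2}e^{j/3}.
\end{equation}
Moreover $N(2^j\delta)^{1/2}\le(K/(2^j\delta))^{M/2}\le2^{-j}(K/\delta)^{M/2}$ when $2^j\delta\le1$. As $e^{1/3}<2$, the series is geometric. So for some $C_1=C_1(K)\ge1$,
\[
W\le C_1\delta\tv{\sigma}+(C_1/\delta)^{M/2}\,V,\qquad 0<\delta\le1 .
\]
Because $W\le\tv{\sigma}$, we may choose $\delta=W/(2C_1\tv{\sigma})$. This gives the claim with $c=1/(4C_1^2)$.
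\end{proof}

\subsection{Proof of Lemma \ref{lem:cap}}

\begin{proof}
For $t,t'>0$ put
\[
\Sigma(z,t,z',t')=\sigma\big\{(x,y):\ t<p_x(z),\ t'<p'_y(z')\big\},
\]
and let $H(s,s')$ be the $L^2$ norm of $\Sigma$ with respect to Lebesgue measure in all four variables. By Fubini's theorem,
\[
\int F\ds\sigma=\iint\int_0^{Q(z)}\!\!\int_0^{Q'(z')}g(z,z')\,\Sigma(z,t,z',t')\ds t'\ds t\ds z\ds z' .
\]
The Cauchy--Schwarz inequality gives (a).

For (b), note that $\int p_x\wedge p_{x'}=k_s(|x-x'|)$, where $k_s(r)=2\Phi(-r/(2s))$ and $\Phi$ is the standard normal distribution function. This function does not depend on $d$. Expanding the square gives
\[
H(s,s')^2=\iint k_s(|x-x'|)\,k_{s'}(|y-y'|)\ds\sigma\ds\sigma .
\]
The formula of \citet{Craig} states that $\Phi(-t)=\pi^{-1}\int_0^{\pi/2}\exp\{-t^2/(2\sin^2\vartheta)\}\ds\vartheta$ for $t\ge0$. Substituting $v=s\sin\vartheta$, we obtain
\[
k_s(r)=\frac2\pi\int_0^s\frac{e^{-r^2/(8v^2)}}{\sqrt{s^2-v^2}}\ds v .
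\]
So the average of $k_s(r)$ over $s\in[h,2h]$ equals $\int_0^{2h}e^{-r^2/(8v^2)}w(v)\ds v$, where, with $v_*=\max(h,v)$,
\[
0\le w(v)=\frac2{\pi h}\int_{v_*}^{2h}\frac{\mathrm{d}s}{\sqrt{s^2-v^2}}\le\frac2{\pi h}\int_{v_*}^{2v_*}\frac{\mathrm{d}s}{\sqrt{s^2-v_*^2}}=\frac{2\operatorname{arccosh}2}{\pi h}\le\frac1h .
\]
Let $G(v,v')=\iint e^{-|x-x'|^2/(8v^2)}e^{-|y-y'|^2/(8v'^2)}\ds\sigma\ds\sigma$. It is nonnegative because Gaussian kernels are positive definite. Thus the average of $H^2$ over $[h,2h]^2$ is at most $h^{-2}\int_0^\infty\!\int_0^\infty G$.

Finally, $\int_0^\infty(1-e^{-r^2/(8v^2)})\ds v=r\sqrt{\pi/8}$. Insert this identity for both distances in the definition of $V^2$. Since both marginals of $\sigma$ vanish, only the product of the two exponentials survives integration against $\sigma\otimes\sigma$. Hence $\int_0^\infty\!\int_0^\infty G=(\pi/8)V^2\le V^2$, and Jensen's inequality gives (b).
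\end{proof}

\subsection{Proof of Lemma \ref{lem:decode}}

\begin{proof}
Write $\widehat x=D(x+sZ)$, and choose $c_0\in\cC$ with $|c_0-x|\le\delta$. Let $c\in\cC$ satisfy $r:=|c-x|\ge2\delta$. If $\widehat x=c$, then
\[
2s\,Z\cdot(c-c_0)\ge|c-x|^2-|c_0-x|^2\ge3r^2/4 .
\]
Since $|c-c_0|\le3r/2$, it follows that
\[
\Pr(\widehat x=c)\le e^{-r^2/(32s^2)}\le e^{-u^2r^2/(128\delta^2)} .
\]
The union bound gives the first claim:
\[
\E|\widehat x-x|^2\le4\delta^2+\int_0^\infty\min\big\{1,|\cC|e^{-u^2t/(128\delta^2)}\big\}\ds t=4\delta^2+\frac{128\delta^2}{u^2}(1+\log|\cC|).
\]
Under the additional assumptions, for each $i\ge1$,
\[
\Pr\big(2^i\delta\le|\widehat x-x|<2^{i+1}\delta\big)\le\min\Big\{1,\big(K2^{i+1}e^{-4^i/128}\big)^m\Big\}\le K2^{i+1}e^{-4^i/128}.
\]
Multiplying by $4^{i+1}\delta^2$ and summing over $i$ gives the second claim.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:manifold} and \ref{thm:general}(a)}

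\begin{proof}[Proof of Theorem \ref{thm:general}(a)]
As $\cS$ is connected and has diameter one, the distances from any of its points to points of $\cS$ take all values in $[0,1/2]$. This implies
\begin{equation}\label{eq:growth}
N_{\cS}(\delta)\ge\frac{\delta'}{3\delta}N_{\cS}(\delta'),\qquad0<\delta\le\delta'\le1 .
\end{equation}
Indeed, this is trivial if $\delta>\delta'/3$. Otherwise, around each point of a $\delta'$-separated set, choose points at distances $0,\delta,2\delta,\ldots$ not exceeding $\delta'/3$. The resulting set is $\delta$-separated. The same holds for $\cT$.

\emph{Upper bound.} Let $\pow_n(P)\le1-\gamma$, so that $V\le C_0n^{-1/2}$ by Lemma \ref{lem:power}(a). If $\varepsilon(n^{1-\theta})=1$ there is nothing to prove, because $W\le\sqrt2$. Otherwise take $\delta\in(\varepsilon(n^{1-\theta}),1]$, so that $N(\delta)\le n^{1-\theta}\delta^2$. Choose $u^2=\max\{1,(\theta/32)\log n\}$. Then $\kappa\le C\theta^{-1/2}$ and $e^{8u^2}\le Cn^{\theta/4}$. By \eqref{eq:growth}, $N(2^j\delta)^{1/2}\le3\cdot2^{-j}N(\delta)^{1/2}$ when $2^j\delta\le1$. Hence \eqref{eq:master} and \eqref{eq:Lambda} give
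\[
W\le C\kappa\delta+C\kappa u\,e^{8u^2}N(\delta)^{1/2}n^{-1/2}\le C\kappa\delta\big(1+u\,n^{-\theta/4}\big)\le C\theta^{-1/2}\delta .
\]
Now let $\delta$ decrease to $\varepsilon(n^{1-\theta})$. For the bound with $\sqrt{\log n}$, take $\theta=1/\log n$. Monotonicity of $N$ gives $\varepsilon(n/e)\le\sqrt e\,\varepsilon(n)$.

\emph{Lower bound.} Let $\delta=\varepsilon(n)/2$, so that $N(\delta)>n\delta^2$. Take $\delta$-separated points $x_1,\ldots,x_A\in\cS$ with $A=N_{\cS}(\delta)$, and points $x_i'\in\cS$ with $|x_i-x_i'|=\delta/3$. Let $\omega_i$ have mass $1/(4A)$ at $x_i$ and mass $-1/(4A)$ at $x'_i$. By \eqref{eq:signs}, some $\omega=\sum_i\pm\omega_i$ has $\cE(\omega)\le\delta/A$. It is $(\delta/3)$-split, and $\tv{\omega}=1/2$. Let $\mu$ be $|\omega|$ plus mass $1/4$ at each of two points of $\cS$ at distance one. Construct $\omega'$ and $\nu$ on $\cT$ in the same way. Then
\[
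n\,\cE(\omega)\cE(\omega')\le n\delta^2/N(\delta)\le1 .
\]
Lemma \ref{lem:hard} with $v=1/16$ gives $\rho_n\ge t\delta/24$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:manifold}]
Theorem \ref{thm:ineq}(b) and $\tv{\sigma}\le2$ give $V^2\ge(cW/2)^{M+2}$. Together with Lemma \ref{lem:power}(a), this proves the upper bound. By Definition \ref{def:reg}(ii), $N(\delta)\le n\delta^2$ forces $\delta\ge K^{-1}n^{-1/(M+2)}$. The lower bound thus follows from Theorem \ref{thm:general}(a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:best}}

\begin{proof}
\emph{Step 1: a bound for all tests.} Fix $\delta\in(0,1]$. From a $\delta$-separated subset of $\cS$, form $A=\lfloor N_{\cS}(\delta)/2\rfloor\ge N_{\cS}(\delta)/3$ disjoint pairs. Likewise form $B\ge N_{\cT}(\delta)/3$ pairs in $\cT$. Let $\mu,\nu$ be uniform on the paired points, and let $\chi$ take the values $1$ and $-1$ on the two points of each pair. For signs $\zeta=(\zeta_{ij})$ and $t\in(0,1]$, let $P_\zeta$ have density $1+t\zeta_{ij}\chi(x)\chi(y)$ with respect to $\mu\otimes\nu$ on the product of the $i$th and $j$th pairs. Its marginals are $\mu,\nu$, and $W(P_\zeta)\ge t\delta/2$.

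Let $L$ be the likelihood ratio of the uniform mixture of the $P_\zeta^{\otimes n}$ with respect to $(\mu\otimes\nu)^{\otimes n}$. Under the latter law, with independent uniform $\zeta,\zeta'$,
\[
\E L^2=\E\Big(1+\frac{t^2}{AB}\sum_{i,j}\zeta_{ij}\zeta'_{ij}\Big)^n\le\exp\Big(\frac{n^2t^4}{2AB}\Big).
\]
The average power of a level-$\alpha$ test is at most $\alpha+(\E L^2-1)^{1/2}$. This is at most $1-\gamma$ when $n^2t^4/(AB)$ is below a small constant. Hence, for some $c_1=c_1(\alpha,\gamma)>0$,
\begin{equation}\label{eq:minimax}
\rho_n^*\ge c_1\delta\min\big\{1,\ N(\delta)^{1/4}n^{-1/2}\big\},\qquad0<\delta\le1 .
\end{equation}

\emph{Step 2: the comparison.} Taking $\delta=1$ in \eqref{eq:minimax} shows that $\rho^*_n\ge c_1n^{-1/2}$. From now on let $\delta=2\rho^*_n/c_1\ge n^{-1/2}$. If $\delta>1$, the claim follows from $W\le\sqrt2$. Otherwise \eqref{eq:minimax} forces $N(\delta)\le n^2$.

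Apply \eqref{eq:master} with $u=\max\{1,\theta\sqrt{\log n}/20\}$. Then $\kappa\le C$. Every index in the sum satisfies $j\le\log n$, so $e^{u^2/2+3u\sqrt j}\le Cn^{\theta/4}$. If the test with $\lceil n^{3+\theta}\rceil$ observations has power at most $1-\gamma$ at $P$, then $V\le C_0n^{-(3+\theta)/2}$. Therefore
\[
W\le C\delta+C(1+\log n)^{3/2}\,n^{\theta/4}\cdot n\cdot n^{-(3+\theta)/2}\le C\delta+Cn^{-1/2}\le C\rho_n^* .
\]

\emph{Step 3: optimality of the exponent.} Let $\cS$ and $\cT$ be planar squares. Theorem \ref{thm:manifold} gives $\rho_n\asymp n^{-1/6}$. It suffices to show that $\rho^*_n\le Cn^{-1/2}(\log n)^{3/2}$.

We use the following result of \citet{ADK}. On an $A\times B$ table, $O((\sqrt{AB}+A+B)/t^2)$ observations suffice to distinguish product laws from laws at total variation distance at least $t$ from every product law, with error probabilities at most $1/3$.

For $j\le J=\lceil\log_2\sqrt n\rceil$, cut each square into $4^j$ dyadic cells, and let $\sigma_j$ be the table induced by $\sigma$. The table of $P$ is at $\ell_1$ distance at least $\tv{\sigma_j}/3$ from every product law. Run the cited test at each level, take a majority vote over $O(\log n)$ disjoint batches, and reject if any level rejects. This test has level $\alpha$. Its power exceeds $1-\gamma$ unless $\tv{\sigma_j}\le C2^j\sqrt{\log n/n}$ for all $j\le J$. In that case, telescoping a Lipschitz function over the nested cells gives
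\[
W\le C\Big(2^{-J}+\sum_{j\le J}2^{-j}\tv{\sigma_j}\Big)\le Cn^{-1/2}(\log n)^{3/2}.\qedhere
\]
\end{proof}

\section{Proofs of the remaining results}

\subsection{Proof of Lemma \ref{lem:power}}

\begin{proof}
Center $\phi$ and $\psi$ under $\mu$ and $\nu$. Then $\|\phi\|,\|\psi\|\le1$ on the supports. Expanding the squared distances and using the vanishing marginals of $\sigma$ gives $V=2\|\E\,\phi(X)\otimes\psi(Y)\|$. With $\bar\phi,\bar\psi$ the sample means, put
\[
U_\pi=n^{-1/2}\sum_{i}\phi(X_i)\otimes\psi(Y_{\pi(i)}),\qquad R_\pi=\frac{\sqrt n}2V_n^\pi=\big\|U_\pi-\sqrt n\,\bar\phi\otimes\bar\psi\big\| .
\]
By the Cauchy--Schwarz inequality, $\E\sqrt n\|\bar\phi\|\|\bar\psi\|\le n^{-1/2}$. From now on $\pi$ is uniform and independent of the data. For fixed vectors with $\sum_ia_i=0$ and $\sum_ib_i=0$, direct expansion gives
\begin{equation}\label{eq:perm}
\E\Big\|\sum_ia_i\otimes b_{\pi(i)}\Big\|^2=\frac1{n-1}\sum_i\|a_i\|^2\sum_i\|b_i\|^2 .
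\end{equation}

\emph{Part (a).} By \eqref{eq:perm}, $\E(R_\pi^2\mid\text{data})\le2$. By Markov's inequality, the test rejects whenever $R_{\id}\ge\sqrt{2/\alpha}$. Also $\E\|U_{\id}-\E U_{\id}\|\le1$, so $\E|R_{\id}-\sqrt nV/2|\le2$. Hence the power exceeds $1-\gamma$ if $\sqrt nV/2>\sqrt{2/\alpha}+2/\gamma$.

\emph{Part (b).} If the claim fails, there is a sequence of sample sizes $n\to\infty$ and of laws $P$, on varying supports, such that
\[
W\to0,\qquad nV^2\to0,\qquad\lambda(\mu)\wedge\lambda(\nu)\ge v,\qquad\pow_n(P)>1-\gamma .
\]
We show that $\limsup\pow_n(P)\le\alpha$ along a subsequence, which is a contradiction.

By Kantorovich duality, we may couple the observations, independently over $i$, to pairs $(X_i^\circ,Y_i^\circ)\sim\mu\otimes\nu$ with $\E|X_i-X_i^\circ|\le W$ and $\E|Y_i-Y_i^\circ|\le W$. A superscript $\circ$ marks statistics of this null sample. We have
\[
\E\|U_{\id}-U^\circ_{\id}\|^2\le nV^2/4+4W,\qquad\E(R_\pi-R_\pi^\circ)^2\le8W .
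\]
The first bound is the decomposition into squared mean and variance. For the second, replace first the $X_i$ and then the $Y_i$, and apply \eqref{eq:perm} to the empirically centered differences. All these statistics are bounded in probability. So $\Delta:=R_{\id}^2-R_\pi^2$ satisfies
\begin{equation}\label{eq:Delta}
\Delta=\Delta^\circ+o_P(1),\qquad\Delta^\circ=\|U^\circ_{\id}\|^2-\|U^\circ_\pi\|^2+o_P(1).
\end{equation}

Let $\phi_k,\psi_l$ be the coordinates of $\phi,\psi$ in eigenbases of their covariance operators, with eigenvalues in decreasing order. Each eigenvalue sequence has sum at most one. Pass to a subsequence along which the $k$th and $l$th eigenvalues converge to limits $\lambda_k$ and $\lambda'_l$ for all $k,l$. Then $\lambda_1\lambda_1'\ge v^2$. Let $\Pi_L$ project onto the tensor coordinates with $k,l\le L$.

Given $\pi$ and the $Y_i^\circ$, the pair $(\Pi_LU^\circ_{\id},\Pi_LU^\circ_\pi)$ is a normalized sum of independent, centered, bounded vectors. Each of its two components has conditional covariance tending to $\operatorname{diag}(\lambda_k\lambda'_l)$ in probability. Their conditional cross-covariance tends to zero, since $n^{-1}\sum_i\psi_l(Y_i^\circ)\psi_{l'}(Y^\circ_{\pi(i)})\to0$ in probability by \eqref{eq:perm}. By Lindeberg's theorem, the two components converge to independent normal vectors.

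The two remainders $\|(I-\Pi_L)U^\circ_{\id}\|^2$ and $\|(I-\Pi_L)U^\circ_\pi\|^2$ have the same law. Each is distributed as $n^{-1}\sum_{i,j}\langle\xi_i,\xi_j\rangle$, where the $\xi_i$ are independent, identically distributed and centered, with $\|\xi_i\|\le1$ and covariance operator of norm at most $1/L$. Their variances are therefore at most $1/n+2/L$. Letting $n\to\infty$ and then $L\to\infty$ shows that
\[
\Delta^\circ\to\sum_{k,l}\lambda_k\lambda'_l\,(Z_{kl}^2-Z_{kl}'^2)\quad\text{in distribution},
\]
with independent standard normal $Z_{kl},Z'_{kl}$. The limit has no atoms, because $\lambda_1\lambda_1'>0$.

By \eqref{eq:Delta}, the events $\{\Delta\le0\}$ and $\{\Delta^\circ\le0\}$ thus differ with vanishing probability. Conditioning on both samples gives $\E|\widehat p-\widehat p^{\,\circ}|\to0$. The permutation test is valid for the null sample, so $\Pr(\widehat p^{\,\circ}\le t)\le t$ for all $t\ge0$. Hence $\limsup\Pr(\widehat p\le\alpha)\le\alpha$.
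\end{proof}

\subsection{Proof of Lemma \ref{lem:hard}}

\begin{proof}
Since $|\omega\otimes\omega'|\le\mu\otimes\nu$ and both factors have total mass zero, $P$ is a probability measure with marginals $\mu,\nu$. We have $V^2=t^2\cE(\omega)\cE(\omega')\le t^2/n$ and $W\le\tv{\sigma}\le t$. So Lemma \ref{lem:power}(b) applies with $t=\min(\eta,1)$. If $\omega,\omega'$ are $r$-split, then so is $\sigma$. Taking $f$ to be the distance to the support of the negative part of $\sigma$ gives $W\ge r\tv{\sigma}/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}(b)}

\begin{proof}
Let $k$ be large, $A=2^k$, $\ell=\lfloor k/10\rfloor$ and $\tau^2=C_2\log k/k$, where the constant $C_2$ is chosen below.

\emph{The supports.} By volume comparison, the unit ball of $\R^k$ contains a $(1/2)$-separated set of $A$ points. Lifting it to a hemisphere gives such a set $\cC$ on the unit sphere of $\R^{k+1}$. Let $\cS=\cT$ be the product of the union of the segments $[0,c]$, $c\in\cC$, with the ball of radius $\tau$ in $\R^A$. This set is connected and has diameter between $1$ and $3$. Rescaling it to diameter one decreases packing numbers and energies, and shrinks distances by a factor of at most $3$. We may therefore compute before rescaling.

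The first components of a $3\tau$-separated subset of $\cS$ are $\tau$-separated. So $N(3\tau)\le(2A/\tau)^2$. For $n=\lceil A^2/\tau^4\rceil$ this gives
\[
\varepsilon(n)\le3\tau\le C\sqrt{\log\log n/\log n}.
\]
It remains to prove that $\rho_n\ge c$.

\emph{A measure of very small energy.} The polynomials of degree at most $\ell$ on $\R^{k+1}$ form a space of dimension $\binom{k+1+\ell}{\ell}\le(12e)^{k/10}\le A/2$. Let $\Pi$ project $\R^{\cC}$ onto the orthogonal complement of their restrictions to $\cC$. Let $a=\Pi Z$, viewed as a random signed measure on $\cC$. It has total mass zero, and
\begin{equation}\label{eq:anorm}
\E\tv{a}=\sqrt{2/\pi}\sum_{c\in\cC}\Pi_{cc}^{1/2}\ge\sqrt{2/\pi}\,\operatorname{tr}\Pi\ge A/3 .
\end{equation}
On the unit sphere,
\[
e^{-t|c-c'|^2}=\sum_{i\ge0}e^{-2t}\frac{(2t)^i}{i!}(c\cdot c')^i .
\]
Each matrix $((c\cdot c')^i)_{c,c'}$ is positive semidefinite with trace $A$, and it annihilates $a$ when $i\le\ell$. Therefore
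\[
\E\sum_{c,c'}a_ca_{c'}e^{-t|c-c'|^2}\le A\,\Pr\{\mathrm{Poisson}(2t)>\ell\}.
\]
For $t\le\ell/8$, the last probability is at most $(2t)^{\ell+1}/(\ell+1)!\le2t(e/4)^\ell$.

Let $\varpi$ be uniform on the points $\tau e_1,\ldots,\tau e_A$, where the $e_i$ are the coordinate vectors of $\R^A$. Then $\iint e^{-t|z-z'|^2}\ds\varpi\ds\varpi\le e^{-2t\tau^2}+1/A$. Use the identity $r=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-tr^2})t^{-3/2}\ds t$, and split the integral at $\ell/8$. For a universal $c_2>0$, this gives
\[
\E\,\cE(a\otimes\varpi)\le CA\big\{\sqrt\ell\,(e/4)^\ell+e^{-\ell\tau^2/4}+1/A\big\}\le CAe^{-c_2k\tau^2}.
\]
By \eqref{eq:anorm}, $\E\tv{a}^2\ge A^2/9$. So for some realization $a\ne0$, the measure $\omega=(a\otimes\varpi)/(2\tv{a})$ satisfies
\[
\cE(\omega)\le Ce^{-c_2k\tau^2}/A .
\]

\emph{Conclusion.} With $C_2=2/c_2$, we get $n\,\cE(\omega)^2\le C\tau^{-4}k^{-4}\le1$ for large $k$. After rescaling, $\omega$ is $(1/6)$-split and $\tv{\omega}=1/2$. Let $\mu=\nu$ be $|\omega|$ plus mass $1/4$ at each of two points at distance one. Lemma \ref{lem:hard} with $\omega'=\omega$ gives $\rho_n\ge c$.
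\end{proof}

\subsection{Proof of Proposition \ref{prop:fixed}}

\begin{proof}[Proof of Proposition \ref{prop:fixed}(a)]
The upper bound is contained in Theorem \ref{thm:manifold}. For the lower bound, choose a bi-Lipschitz chart of $\cS$ in which the density of $\mu$ is bounded away from zero on a compact set $E$ of positive Lebesgue measure. Fix two disjoint closed subcubes in the interior of the unit cube, and reproduce them in each cell of the grid of mesh $\delta=n^{-1/(M+2)}$. The cell averages of the indicator of $E$ converge to that indicator in $L^1$. So for large $n$, the number of cells in which $E$ fills at least half of both subcubes has order $\delta^{-m}$.

In each such cell, let $\omega_i$ be $c_3\delta^m$ times the difference of the uniform distributions on these two pieces of $E$, carried back to $\cS$. For a small constant $c_3$, \eqref{eq:signs} provides a $c\delta$-split measure $\omega=\sum_i\pm\omega_i$ with
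\[
|\omega|\le\mu,\qquad\tv{\omega}\ge c\,c_3,\qquad\cE(\omega)\le Cc_3^2\delta^{m+1}\le\delta^{m+1}.
\]
Construct $\omega'$ on $\cT$ in the same way. Then $n\,\cE(\omega)\cE(\omega')\le1$, and Lemma \ref{lem:hard} gives a coupling with $\pow_n(P)\le1-\gamma$ and $W\ge c\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}(b)]
Take a finite smooth partition of unity $(\chi_i)$ subordinate to charts of $\cS\times\cT$. Let $g_i$ be the Lebesgue density of $\chi_i\sigma$ in its chart. It is compactly supported and has bounded $C^\beta$ norm. Let $k_\delta$ be the rescaling to width $\delta\le1$ of a smooth, even, compactly supported kernel with integral one and vanishing moments of orders $1,\ldots,\lceil\beta\rceil$. Taylor's formula gives $\|g_i-g_i*k_\delta\|_1\le C\delta^\beta$. If $|f|\le1$, then $\chi_i\cdot(f*k_\delta)$ is $(C/\delta)$-Lipschitz, so duality gives $\|g_i*k_\delta\|_1\le CW/\delta$. Hence
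\[
\tv{\sigma}\le C\delta^\beta+CW/\delta .
\]
Choosing $\delta^\beta$ to be a small multiple of $\tv{\sigma}$ gives $W\ge c\tv{\sigma}^{1+1/\beta}$. By Theorem \ref{thm:ineq}(b), $V\ge c\tv{\sigma}^{(2\beta+M+2)/(2\beta)}$. Lemma \ref{lem:power}(a) then proves the upper bound.

For the lower bound, let $\delta=n^{-1/(2\beta+M+2)}$. Fix a nonzero smooth function of integral zero and small supremum, supported inside the unit cube. In a chart of $\cS$, place signed copies of it, rescaled to width $\delta$, on a number of grid cells of order $\delta^{-m}$. By \eqref{eq:signs}, suitable signs make their sum the Lebesgue density of a measure $\omega$ with
\[
|\omega|\le\mu,\qquad\tv{\omega}\ge c,\qquad\cE(\omega)\le C\delta^{m+1}.
\]
The derivatives of order $i$ of $\mathrm{d}\omega/\mathrm{d}\mu$ are $O(\delta^{-i})$. Construct $\omega'$ likewise. For a small constant $c_4$,\[
n\,\cE(c_4\delta^\beta\omega)\,\cE(\omega')\le1,\qquad\Big\|c_4\delta^\beta\,\frac{\mathrm{d}\omega}{\mathrm{d}\mu}\otimes\frac{\mathrm{d}\omega'}{\mathrm{d}\nu}\Big\|_{C^\beta}\le1 .
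\]
Lemma \ref{lem:hard}, applied to $c_4\delta^\beta\omega$ and $\omega'$, gives an admissible coupling with $\pow_n(P)\le1-\gamma$ and $\tv{\sigma}\ge c\delta^\beta$.
\end{proof}

\end{document}
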